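\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\se}{\sigma_{\rm ex}}
\newcommand{\K}{\mathcal K}

\begin{document}
\title{Exact Decay Rates and Globally Optimal Sensor Feedback Amplifiers for Magnetizable Piezoelectric Beam Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A clamped-free magnetizable piezoelectric beam with constant material parameters is exponentially stabilized when its tip velocity and its total current are fed back to the strain and voltage actuators, respectively, through two positive amplifiers. The Lyapunov design of \"Ozer, Ayd\i n and Emran guarantees an energy decay rate $\sigma_{\max}$ on explicit intervals of amplifiers. We characterize the exact decay rate for every material and every pair of constant amplifiers, and we maximize it. Unless the ratio of the two wave speeds is a quotient of an even and an odd integer, the amplifiers that achieve a prescribed rate are precisely the solutions of two $2\times2$ linear matrix inequalities. The remaining ratios are settled by an explicit angle condition. For every material, the optimal rate is obtained from the root of a scalar equation and exceeds $8\sigma_{\max}$, and optimal amplifiers are explicit in terms of this root. For the benchmark material, the rate improves by a factor of about $134$. If the amplifiers may depend on time, a single switch brings all solutions to rest at the sum of the two round-trip times, and no schedule of the two amplifiers does so earlier.
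\end{abstract}

\section{Introduction}
Piezoelectric layers convert strain into charge and voltage into force, so one layer can both sense and damp the vibrations of a structure. When magnetic effects are retained, the layer carries a slow wave and a fast wave, and each sensor reads a mixture of the two. For this reason, it is not evident how strongly each sensor signal should be amplified.

Let $v(x,t)$ and $p(x,t)$ be the longitudinal displacement and the total electrode charge of a beam of length $L$ that is clamped at $x=0$. The model of Morris and \"Ozer~\cite{MO} is
\begin{equation}\label{model}
\begin{gathered}
C_1\begin{bmatrix}v_{tt}\\p_{tt}\end{bmatrix}=C_2\begin{bmatrix}v_{xx}\\p_{xx}\end{bmatrix},\qquad
(v,p)(0,t)=0,\qquad
C_2\begin{bmatrix}v_x\\p_x\end{bmatrix}(L,t)=\begin{bmatrix}u_1(t)\\u_2(t)\end{bmatrix},\\
C_1=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad
C_2=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix}.
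\end{gathered}
\end{equation}
The density $\rho$, permeability $\mu$, stiffness $\alpha$, impermittivity $\beta$ and piezoelectric coefficient $\gamma$ are positive constants, and $\alpha_1:=\alpha-\gamma^2\beta>0$. A \emph{material} is any such choice of constants. The initial state $(v,p,v_t,p_t)(\cdot,0)$ lies in $\mathcal H=(H^1_*(0,L))^2\times(L^2(0,L))^2$, where $H^1_*$ consists of the $H^1$ functions vanishing at $0$. The energy is
\[
E(t)=\frac12\int_0^L\left[\rho|v_t|^2+\mu|p_t|^2+\alpha_1|v_x|^2+\beta|\gamma v_x-p_x|^2\right]dx.
\]
The wave speeds are $1/\zeta_1<1/\zeta_2$, where $\zeta_1^2>\zeta_2^2$ are the eigenvalues of
\begin{equation}\label{slow}
C_1^{1/2}C_2^{-1}C_1^{1/2}=\frac1{\alpha_1}\begin{bmatrix}\rho&\gamma\sqrt{\rho\mu}\\ \gamma\sqrt{\rho\mu}&\alpha\mu/\beta\end{bmatrix}.
\end{equation}
The round-trip times are $\tau_j:=2L\zeta_j$. The loop is closed through two amplifiers $\xi=(\xi_1,\xi_2)\in(0,\infty)^2$:
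\begin{equation}\label{fb}
\begin{bmatrix}u_1(t)\\u_2(t)\end{bmatrix}=-C_3\begin{bmatrix}v_t\\p_t\end{bmatrix}(L,t),\qquad C_3=\diag(\xi_1,\xi_2).
\end{equation}

With the current feedback alone, stability depends on the arithmetic of $\zeta_1/\zeta_2$ \cite{MO,MCSS}. With both feedbacks, exponential stability holds for every material~\cite{Ramos}. To our knowledge, the strongest explicit estimate is the following one of \"Ozer, Ayd\i n and Emran. Put
\begin{gather*}
\eta=\max\left(\sqrt{\tfrac{\rho}{\alpha_1}},\sqrt{\tfrac\mu\beta}\right)+\gamma\sqrt{\tfrac{\mu}{\alpha_1}},\\
f_1=\frac{2\xi_1\alpha_1}{\rho\alpha_1+(1+\epsilon)\xi_1^2},\qquad
f_2=\frac{2\xi_2\epsilon\alpha_1\beta}{\epsilon\mu\alpha_1\beta+(\epsilon\alpha+\gamma^2\beta)\xi_2^2}.
\end{gather*}

\begin{thm}[{\cite[Theorems 2 and 3]{OAE}}]\label{old}
Let $\epsilon>0$ and $0<\delta L<\min(1/\eta,f_1,f_2)$. The solutions of \eqref{model}, \eqref{fb} satisfy
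\[
E(t)\le\frac{1+\delta L\eta}{1-\delta L\eta}\,e^{-\delta(1-\delta L\eta)t}E(0).
\]
The largest rate of this form, $\sigma_{\max}=1/(4\eta L)$, is guaranteed on the explicit intervals of $\xi_1$ and $\xi_2$ on which $f_1,f_2>1/(2\eta)$.
\end{thm}

The computations in \cite{OAE} indicate that the energy can decay considerably faster. For constant amplifiers, define the exact decay rate
\[
\se(\xi):=\sup\left\{\sigma:\ \text{for some }M,\ E(t)\le Me^{-\sigma t}E(0)\text{ for all }t\ge0\text{ and all data in }\mathcal H\right\}.
\]
Our aim is to find $\se(\xi)$ and its maximum over $\xi$. We call a material \emph{exceptional} if
\begin{equation}\label{exc}
\zeta_1/\zeta_2=m/n\quad\text{with coprime integers }m>n\ge1\text{ and }m+n\text{ odd}.
\end{equation}
Theorem~\ref{exact} characterizes $\se(\xi)$, by two linear matrix inequalities for non-exceptional materials and with an additional angle condition for exceptional ones. It improves both the rate and the constant in Theorem~\ref{old} whenever that theorem applies (Corollary~\ref{compare}). Theorem~\ref{opt}, the main result, gives for every material the maximum of $\se$ over all constant amplifiers, together with amplifiers that attain it. The maximum is finite and larger than $8\sigma_{\max}$. Theorem~\ref{switch} shows that time-dependent amplifiers can bring all solutions to rest, and that the least time in which they can do so is $\tau_1+\tau_2$.

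For a single string with a damped end, the decay rate is well understood, and a matched damper absorbs all waves~\cite{Majda,CZ}. Matching \eqref{model} would require a non-diagonal $C_3$, so the diagonal structure of \eqref{fb} is the source of the optimization problem. Several of our tools are classical. The reduction of hyperbolic systems to difference equations goes back at least to~\cite{CK}, and exponentially weighted Lyapunov functions are used as in~\cite{CBA,BC}. For irrational $\zeta_1/\zeta_2$, the sharpness argument in Theorem~\ref{exact} is the one behind the Hale--Silkowski criterion~\cite{AH,HVL}, whose agreement with the Lyapunov condition in low dimensions is shown in~\cite{CBA}. The angle condition comes from the known root location theory of trinomials~\cite{Bohl,Kur,CJ}, and we include a proof of the case needed. What is new is the description of the rate in terms of the amplifiers, the global optimization under the constraint \eqref{fb}, and the minimal extinction time.

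\section{Exact Exponential Decay Rate}
Let $Z=\diag(\zeta_1,\zeta_2)$. The matrix \eqref{slow} equals $OZ^2O^T$, where
\[
O=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix},\qquad
\cot2\theta=\frac{\rho-\alpha\mu/\beta}{2\gamma\sqrt{\rho\mu}},\qquad 0<\theta<\frac\pi2 .
\]
With $G:=Z^{-1/2}O^TC_1^{1/2}$, we have
\begin{equation}\label{congr}
C_1=G^TZG,\qquad C_2=G^TZ^{-1}G,\qquad C_3=G^TDG,
\end{equation}
where the last identity defines the positive definite matrix $D=(d_{ij})$. Set
\begin{equation}\label{qnu}
R=(r_{ij}):=2(I+D)^{-1}-I,\qquad q:=\frac{\zeta_1-\zeta_2}{\zeta_1+\zeta_2}\in(0,1),\qquad \nu:=\sqrt{1-q^2}\,\cot2\theta .
\end{equation}
The reflection matrix $R$ is symmetric, and its spectral norm satisfies $\|R\|<1$. The first lemma identifies the matrices $D$ that \eqref{fb} can produce.

\begin{Lem}\label{diag}
A symmetric positive definite matrix $D$ arises from a pair $\xi\in(0,\infty)^2$ if and only if
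\begin{equation}\label{constraint}
(1+q)d_{22}-(1-q)d_{11}=2\nu d_{12}.
\end{equation}
The pair is then
\begin{equation}\label{xi}
\xi_1=\rho\left(\frac{d_{11}}{\zeta_1}-\frac{d_{12}\tan\theta}{\sqrt{\zeta_1\zeta_2}}\right),\qquad
\xi_2=\mu\left(\frac{d_{22}}{\zeta_2}+\frac{d_{12}\tan\theta}{\sqrt{\zeta_1\zeta_2}}\right).
\end{equation}
In particular, $D\neq I$ and $R\ne0$ for all amplifiers.
\end{Lem}
\begin{proof}
We have $G^TDG=C_1^{1/2}OKO^TC_1^{1/2}$, where $K$ has the entries $k_{ij}=d_{ij}/\sqrt{\zeta_i\zeta_j}$. The off-diagonal entry of $OKO^T$ vanishes exactly when $k_{22}-k_{11}=2k_{12}\cot2\theta$. Multiplication by $2\zeta_1\zeta_2/(\zeta_1+\zeta_2)$ turns this into \eqref{constraint}. The diagonal entries of $OKO^T$ are then $k_{11}-k_{12}\tan\theta$ and $k_{22}+k_{12}\tan\theta$, and they are positive because $D>0$. Finally, $D=I$ violates \eqref{constraint} since $q>0$.
\end{proof}

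\begin{Lem}\label{red}
The finite-energy solutions of \eqref{model}, \eqref{fb} correspond one-to-one to the solutions $g=(g_1,g_2)^T$ of
\begin{equation}\label{de}
g(t)=-R\,\hat g(t),\qquad \hat g(t):=\big(g_1(t-\tau_1),\,g_2(t-\tau_2)\big)^T,\qquad t>0,
\end{equation}
with arbitrary histories $g_j\in L^2(-\tau_j,0)$. Moreover,
\begin{equation}\label{en}
E(t)=\sum_{j=1}^2\int_{t-\tau_j}^t|g_j(t')|^2dt'.
\end{equation}
\end{Lem}
\begin{proof}
By \eqref{congr}, $y=G(v,p)^T$ satisfies $Zy_{tt}=Z^{-1}y_{xx}$, with $y=0$ at $x=0$ and $Z^{-1}y_x=-Dy_t$ at $x=L$. The Riemann invariants $w^\pm=\frac12(y_t\pm Z^{-1}y_x)$ satisfy $w_t^\pm=\pm Z^{-1}w_x^\pm$, and $w^++w^-=0$ at $x=0$. Hence
\[
w_j^+(x,t)=g_j\big(t-\zeta_j(L-x)\big),\qquad w_j^-(x,t)=-g_j\big(t-\zeta_j(L+x)\big)
\]
for some functions $g_j$. The condition at $x=L$ reads $w^+-w^-=-D(w^++w^-)$, that is, $w^+=Rw^-$. This is \eqref{de}. As the initial state ranges over $\mathcal H$, the pair $w^\pm(\cdot,0)$ ranges bijectively over $(L^2(0,L))^4$. Finally, $E=\sum_j\zeta_j\int_0^L(|w_j^+|^2+|w_j^-|^2)dx$, which is \eqref{en}.
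\end{proof}

Equation \eqref{de} is solved uniquely in steps of length $\tau_2$. The same is true when $\xi(t)\in(0,\infty)^2$ is a measurable function of time, and \eqref{de} with $R=R(t)$ then defines the solution.

For a target rate $\sigma>0$, introduce
\begin{equation}\label{X}
W:=e^{\sigma LZ/2},\qquad X=X(\sigma):=WRW=\begin{bmatrix}a&r\\r&b\end{bmatrix},\qquad c:=\det X=ab-r^2,
\end{equation}
and the compact convex set
\begin{equation}\label{LMI}
\begin{gathered}
\K(\sigma):=\left\{\xi:\ \Gamma^-(\sigma)\le\diag(\xi_1,\xi_2)\le\Gamma^+(\sigma)\right\},\\
\Gamma^-(\sigma):=G^T\tanh\left(\tfrac{\sigma LZ}2\right)G,\qquad \Gamma^+(\sigma):=G^T\coth\left(\tfrac{\sigma LZ}2\right)G .
\end{gathered}
\end{equation}
Inequalities between symmetric matrices are meant in the sense of quadratic forms.

\begin{Lem}\label{lmi}
We have $\xi\in\K(\sigma)$ if and only if $\|X(\sigma)\|\le1$. The number $\sigma_0(\xi):=\max\{\sigma>0:\xi\in\K(\sigma)\}$ exists, $\|X(\sigma_0)\|=1$, and $\|X(\sigma)\|<1$ exactly when $\sigma<\sigma_0$.
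\end{Lem}
\begin{proof}
The bound $\|X\|\le1$ means $-W^{-2}\le R\le W^{-2}$, that is, $I-W^{-2}\le2(I+D)^{-1}\le I+W^{-2}$. Inversion reverses the order of positive definite matrices, so this is equivalent to
\begin{equation}\label{LMID}
\tanh(\sigma LZ/2)\le D\le\coth(\sigma LZ/2),
\end{equation}
and hence to $\xi\in\K(\sigma)$. If $\sigma<\sigma'$, then $X(\sigma)=UX(\sigma')U$ with $U=e^{(\sigma-\sigma')LZ/2}$ and $\|U\|<1$. Since $R\ne0$, the continuous function $\|X(\sigma)\|$ therefore increases strictly from $\|R\|<1$ to $\infty$.
\end{proof}

The exceptional materials need one more lemma. We call a polynomial \emph{stable} if it has no zero in $|z|\le1$. For $|c|<1$, define $A$ and $B$ by
\begin{equation}\label{AB}
A+B=\frac{a+b}{1+c},\qquad A-B=\frac{a-b}{1-c}.
\end{equation}
Let $\Omega=\{(A,B):A+B\ge1,\ |A-B|<1\}$. On $\Omega$, the numbers $A,B$ are positive and are the sides of a possibly flat triangle with base $1$ and base angles
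\[
\phi=\arccos\frac{1+A^2-B^2}{2A},\qquad \psi=\arccos\frac{1+B^2-A^2}{2B}.
\]

\begin{Lem}\label{poly}
Let $m,n$ be as in \eqref{exc}.
\begin{enumerate}
\item[(i)] For $(A,B)\in\Omega$, the trinomial $Q(z)=1+Az^m+Bz^n$ is stable if and only if $n\phi+m\psi<\pi$.
\item[(ii)] For a real symmetric matrix $X$, with $a,b,c$ as in \eqref{X}, the polynomial $P(z)=1+az^m+bz^n+cz^{m+n}$ is stable if and only if either $\|X\|<1$, or
\begin{equation}\label{angle}
|c|<1,\qquad (A,B)\in\Omega,\qquad n\phi+m\psi<\pi .
\end{equation}
\end{enumerate}
\end{Lem}
\begin{proof}
If $\big||A|-|B|\big|>1$, then $Q$ has $m$ or $n$ zeros in the unit disk by Rouch\'e's theorem. Stability is an open condition on the coefficients. Hence, for all real $A,B$,
\begin{equation}\label{rouche}
Q\text{ stable}\quad\Longrightarrow\quad \min(|A+B|,|A-B|)=\big||A|-|B|\big|<1 .
\end{equation}

(i) The solutions of $1+Az_1+Bz_2=0$ with $|z_1|=|z_2|=1$ are $(-e^{i\phi},-e^{-i\psi})$ and its conjugate. Since $m,n$ are coprime, such a pair has the form $(z^m,z^n)$ exactly when $z_1^n=z_2^m$. As $m+n$ is odd, $Q$ vanishes somewhere on $|z|=1$ if and only if $n\phi+m\psi$ is an odd multiple of $\pi$.

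Suppose that $Q$ is stable. Then so is $Q(\varrho z)$ for $0<\varrho\le1$. As $\varrho$ decreases from $1$, \eqref{rouche} keeps the coefficients $(A\varrho^m,B\varrho^n)$ in $\Omega$ until their sum equals $1$, where $\phi=\psi=0$. Along this path, $n\phi+m\psi$ is continuous and never equals $\pi$. It is therefore less than $\pi$ at $\varrho=1$.

Conversely, let $n\phi+m\psi<\pi$. If $A+B=1$, then $Q$ has no zero on the circle, and $|Az^m+Bz^n|<1$ inside it, so $Q$ is stable. If $A+B>1$, deform the triangle through the base angles $(t\phi,t\psi)$ with $t\downarrow0$. Its sides move continuously in $\Omega$ to $(\psi,\phi)/(\phi+\psi)$, which gives a stable trinomial by the previous case. No zero meets the circle on the way, so $Q$ is stable.

(ii) Write $F^*(z)=z^{m+n}F(1/z)$. If $P$ is stable, then all zeros of the monic polynomial $P^*$ lie in $|z|<1$, so $|c|=|P^*(0)|<1$. For $|c|<1$, \eqref{AB} gives
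\begin{equation}\label{schur}
P=Q+cQ^*,\qquad (1-c^2)Q=P-cP^*.
\end{equation}
On the circle, $|P^*|=|P|$ and $|Q^*|=|Q|$. By Rouch\'e's theorem, $P$ is stable if and only if $Q$ is; this is one step of the Schur--Cohn test. Thus \eqref{angle} is sufficient by (i). The condition $\|X\|<1$ is also sufficient, because $P(z)=\det(I+X\diag(z^m,z^n))$.

For necessity, note that the eigenvalues of $X$ are real and $\det(I\pm X)=1+c\pm(a+b)$, so that
\begin{equation}\label{ball}
\|X\|<1\quad\Longleftrightarrow\quad |c|<1\ \text{ and }\ |a+b|<1+c .
\end{equation}
Let $P$ be stable and $\|X\|\ge1$. Then $|c|<1$, $Q$ is stable, and $|A+B|\ge1$ by \eqref{ball}. Since $Q(1)>0$, we get $A+B\ge1$. Now \eqref{rouche} yields $(A,B)\in\Omega$, and (i) yields \eqref{angle}.
\end{proof}

We can now determine the decay rate.

\begin{thm}\label{exact}
Let $\sigma>0$.
\begin{enumerate}
\item[(i)] For every material, if $\xi\in\K(\sigma)$, then all solutions of \eqref{model}, \eqref{fb} satisfy
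\begin{equation}\label{decay}
E(t)\le e^{-\sigma(t-\tau_1)}E(0),\qquad t\ge0 .
\end{equation}
The same holds for measurable amplifiers with $\xi(t)\in\K(\sigma)$ for almost every $t$.
\item[(ii)] If the material is not exceptional, then $\se(\xi)=\sigma_0(\xi)$ for all constant amplifiers. In other words, $\se(\xi)\ge\sigma$ if and only if $\xi\in\K(\sigma)$.
\item[(iii)] If the material is exceptional and $\xi$ is constant, then $\se(\xi)>\sigma$ if and only if either $\sigma<\sigma_0(\xi)$ or $X(\sigma)$ satisfies \eqref{angle}.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Consider the Lyapunov function
\[
V(t)=\sum_{j=1}^2\int_{t-\tau_j}^te^{\sigma(t'-t+\tau_j/2)}|g_j(t')|^2dt' .
\]
By \eqref{en}, $e^{-\sigma\tau_1/2}E\le V\le e^{\sigma\tau_1/2}E$. The function $V$ is locally absolutely continuous. By \eqref{de} and Lemma~\ref{lmi}, for almost every $t$,
\[
\frac{dV}{dt}+\sigma V=|Wg|^2-|W^{-1}\hat g|^2=|XW^{-1}\hat g|^2-|W^{-1}\hat g|^2\le0 .
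\]
This gives \eqref{decay}. In particular, $\se\ge\sigma_0$.

(ii) Let $\chi(\lambda)=\det(I+Re^{-2\lambda LZ})$. If $\chi(\lambda)=0$, then \eqref{de} has a nonzero solution $e^{\lambda t}g_0$, whose energy is $e^{2t\operatorname{Re}\lambda}E(0)$. Complex solutions may be used, since the energies of their real and imaginary parts add. Hence
\begin{equation}\label{eig}
\chi(\lambda)=0\quad\Longrightarrow\quad\se\le-2\operatorname{Re}\lambda .
\end{equation}
Moreover,
\begin{equation}\label{shift}
\chi(\lambda-\sigma/2)=\det\left(I+X(\sigma)\diag(e^{-\lambda\tau_1},e^{-\lambda\tau_2})\right).
\end{equation}
By Lemma~\ref{lmi}, one of $\pm1$ is an eigenvalue of $X(\sigma_0)$. If $-1$ is, then $\chi(-\sigma_0/2)=0$, so $\se\le\sigma_0$.

Suppose that $1$ is an eigenvalue. There are real $\omega_k$ with $e^{-i\omega_k\tau_j}\to-1$ for both $j=1,2$. This follows from Kronecker's theorem if $\tau_1/\tau_2$ is irrational, and a constant sequence works if $\tau_1/\tau_2$ is a quotient of odd integers. Then
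\[
\chi(\lambda+i\omega_k-\sigma_0/2)\longrightarrow\det\left(I-X(\sigma_0)e^{-2\lambda LZ}\right)
\]
locally uniformly in $\lambda$. The limit vanishes at $\lambda=0$ and tends to $1$ as $\lambda\to+\infty$. By Hurwitz's theorem, $\chi$ has zeros whose real parts tend to $-\sigma_0/2$. Thus \eqref{eig} gives $\se\le\sigma_0$ again.

(iii) Write $\tau_1=mh$ and $\tau_2=nh$, and let $P$ be the polynomial of Lemma~\ref{poly} for $X(\sigma)$. We claim that
\begin{equation}\label{stab}
\se>\sigma\quad\Longleftrightarrow\quad P\text{ is stable}.
\end{equation}
By \eqref{shift}, $\chi(\lambda-\sigma/2)=P(e^{-\lambda h})$. As $P(0)=1$, a zero of $P$ in $|z|\le1$ has the form $e^{-\lambda h}$ with $\operatorname{Re}\lambda\ge0$, and it forces $\se\le\sigma$ by \eqref{eig}.

Conversely, let $P$ be stable. Eliminating either component in \eqref{de} shows that $f(t)=e^{\sigma t/2}g(t)$ satisfies
\[
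f(t)+af(t-mh)+bf(t-nh)+cf(t-(m+n)h)=0,\qquad t>\tau_1+\tau_2 .
\]
The characteristic polynomial of this recurrence is $P^*$, whose zeros lie in $|z|<1$. Also, $\|R\|<1$ bounds the $L^2(0,\tau_1+\tau_2)$ norm of $f$ by a multiple of $E(0)^{1/2}$. Hence $\int_{kh}^{(k+1)h}|f|^2dt\le C\varrho^kE(0)$ for all $k\ge0$, with $\varrho<1$ and $C$ independent of the data. By \eqref{en}, $\se>\sigma$. This proves \eqref{stab}, and Lemmas~\ref{lmi} and~\ref{poly} complete the proof.
\end{proof}

\begin{cor}\label{compare}
For every material, $\zeta_1\le\eta$. Under the hypotheses of Theorem~\ref{old}, $\sigma_0(\xi)>\delta$, and hence
\[
E(t)\le e^{2\delta L\eta}e^{-\delta t}E(0),\qquad\text{where}\quad e^{2\delta L\eta}<\frac{1+\delta L\eta}{1-\delta L\eta}.
\]
\end{cor}
\begin{proof}
Put $e_1=\sqrt{\rho/\alpha_1}$, $e_2=\sqrt{\mu/\beta}$ and $e_3=\gamma\sqrt{\mu/\alpha_1}$. The trace and the determinant of \eqref{slow} give $(\zeta_1\pm\zeta_2)^2=(e_1\pm e_2)^2+e_3^2$. Thus $2\zeta_1\le(e_1+e_2+e_3)+(|e_1-e_2|+e_3)=2\eta$.

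For $w\in\mathbb R^2$, Young's inequality, applied as in \cite{OAE}, gives
\[
w^T(C_1+C_3C_2^{-1}C_3)w=\rho w_1^2+\mu w_2^2+\frac{(\xi_1w_1+\gamma\xi_2w_2)^2}{\alpha_1}+\frac{\xi_2^2w_2^2}\beta
\le\frac{2\xi_1w_1^2}{f_1}+\frac{2\xi_2w_2^2}{f_2}.
\]
By \eqref{congr}, it follows that $\delta L(Z+DZD)\le2D$. By the maximality of $\sigma_0$, one of the inequalities \eqref{LMID} is not strict at $\sigma_0$. So $Dy=\Theta y$ for some real $y\neq0$, where $\Theta=\diag(\Theta_1,\Theta_2)$ is $\tanh(\sigma_0LZ/2)$ or $\coth(\sigma_0LZ/2)$. In both cases, $2\Theta_j/(1+\Theta_j^2)=\tanh(\sigma_0L\zeta_j)<\sigma_0L\zeta_j$. Therefore
\[
\delta L\sum_j\zeta_j(1+\Theta_j^2)y_j^2\le2\sum_j\Theta_jy_j^2<\sigma_0L\sum_j\zeta_j(1+\Theta_j^2)y_j^2 .
\]
Hence $\delta<\sigma_0$. Now apply \eqref{decay} with $\sigma=\delta$, and use $\tau_1\le2L\eta$ and $x<\artanh x$ for $0<x<1$.
\end{proof}

Safe intervals can be read off from \eqref{LMI}. By the determinant test for $2\times2$ matrices, $\K(\sigma)$ is the union over $\epsilon_-,\epsilon_+>0$ of the possibly empty rectangles
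\begin{equation}\label{boxes}
\begin{aligned}
\Gamma^-_{11}+\epsilon_-|\Gamma^-_{12}|&\le\xi_1\le\Gamma^+_{11}-\epsilon_+|\Gamma^+_{12}|,\\
\Gamma^-_{22}+|\Gamma^-_{12}|/\epsilon_-&\le\xi_2\le\Gamma^+_{22}-|\Gamma^+_{12}|/\epsilon_+ .
\end{aligned}
\end{equation}

\section{Global Optimization of Sensor Feedback Amplifiers}
We now maximize $\se$ over all constant amplifiers. The arithmetic of the wave speeds enters through a single constant. Set $\Lambda:=1$ if the material is not exceptional. Under \eqref{exc}, set
\begin{equation}\label{Lam}
\Lambda:=\frac{1+\kappa}{1-\kappa},\qquad \kappa:=\sup_{0<t<1}\ \tan\frac{\pi t}{2n}\,\tan\frac{\pi(1-t)}{2m}.
\end{equation}
Convexity gives $\tan(x/k)\le(\tan x)/k$ for $0\le x<\pi/2$ and $k\ge1$. Hence $0<\kappa\le1/(mn)\le n/m$, and for every material
\begin{equation}\label{Lq}
1\le\Lambda\le1/q .
\end{equation}

\begin{Lem}\label{nec}
If $0<\sigma\le\se(\xi)$, then $X(\sigma)$ satisfies
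\begin{equation}\label{tetra}
|c|\le1,\qquad|a-b|\le1-c,\qquad|a+b|\le\Lambda(1+c).
\end{equation}
Moreover, for an exceptional material, $P_\Lambda(z):=1+\Lambda z^m+\Lambda z^n+z^{m+n}$ has no zero in $|z|<1$.
\end{Lem}
\begin{proof}
For $(A,B)\in\Omega$ with $A+B>1$, the law of sines gives
\[
A+B=\frac{\sin\phi+\sin\psi}{\sin(\phi+\psi)}=\frac{1+\tan\frac\phi2\tan\frac\psi2}{1-\tan\frac\phi2\tan\frac\psi2}.
\]
All $\phi,\psi>0$ with $n\phi+m\psi<\pi$ occur as base angles. So, in the exceptional case, Lemma~\ref{poly}(i) shows that $\Lambda$ is the supremum of $A+B$ over the $(A,B)\in\Omega$ for which $Q$ is stable.

By continuity, it suffices to prove \eqref{tetra} for $\sigma<\se$. By Theorem~\ref{exact}, either $\|X\|<1$, or the material is exceptional and \eqref{angle} holds. In the first case, \eqref{tetra} follows from \eqref{ball} and the identity
\begin{equation}\label{id}
4r^2=\left[(1-c)^2-(a-b)^2\right]+\left[(a+b)^2-(1+c)^2\right].
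\end{equation}
In the second case, it follows from \eqref{AB}, since $|A-B|<1$ and $1\le A+B\le\Lambda$.

Finally, take stable trinomials $Q_k$ with $(A_k,B_k)\in\Omega$ and $A_k+B_k\to\Lambda$, and take $0<c_k\uparrow1$. The polynomials $Q_k+c_kQ_k^*$ are stable by Rouch\'e's theorem and converge to $P_\Lambda$. Hurwitz's theorem gives the last claim.
\end{proof}

Define, for $s\ge0$,
\begin{equation}\label{H}
\begin{aligned}
H_1(s)&:=q\cosh s-\sqrt{\cosh^2(qs)+\nu^2},\\
H_2(s)&:=q\sinh s-\Lambda\sinh(qs)-|\nu|\sqrt{\Lambda^2-1}.
\end{aligned}
\end{equation}
Since $0<q<1$, the quotients $\cosh s/\cosh(qs)$ and $\sinh s/\sinh(qs)$ increase strictly to $\infty$ on $(0,\infty)$. So do $H_1(s)/\cosh(qs)$ and $H_2(s)/\sinh(qs)$. As $H_1(0)<0$, the function $H_1$ has a unique positive zero $s_1$. If $\Lambda>1$, then $H_2$ is negative for small $s>0$ and has a unique positive zero $s_2$. If $\Lambda=1$, then $H_2>0$ on $(0,\infty)$, and we put $s_2=0$. In all cases, $H_j(s)>0$ for $s>s_j$.

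\begin{thm}\label{opt}
For every material, the exact decay rate of \eqref{model}, \eqref{fb} attains its maximum over the constant amplifiers, and
\begin{equation}\label{star}
\max_{\xi\in(0,\infty)^2}\se(\xi)=\sigma^*:=\frac{2\max(s_1,s_2)}{L(\zeta_1+\zeta_2)}>\frac2{L\zeta_1}\ge8\sigma_{\max}.
\end{equation}
An optimal pair $\xi^*$ is given by \eqref{xi} with the following matrix $D$, where $s=\max(s_1,s_2)$.
\begin{enumerate}
\item[(i)] If $s_1\ge s_2$, then
\begin{equation}\label{D1}
D=\frac{2}{q\sinh(2s)+\sinh(2qs)}\begin{bmatrix}q\cosh^2s+\cosh^2(qs)&\nu\\ \nu&q\cosh^2s-\cosh^2(qs)\end{bmatrix},
\end{equation}
and $E(t)\le e^{-\sigma^*(t-\tau_1)}E(0)$ for $\xi=\xi^*$. If $s_1>s_2$, which holds for every non-exceptional material, then $\xi^*$ is the only optimal pair.
\item[(ii)] If $s_2>s_1$, then, with $\varsigma\in\{-1,1\}$ such that $\varsigma\nu=|\nu|$,
\begin{equation}\label{D2}
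D=\frac1{\cosh s+\Lambda\cosh(qs)}\begin{bmatrix}\sinh s+\Lambda\sinh(qs)&\varsigma\sqrt{\Lambda^2-1}\\ \varsigma\sqrt{\Lambda^2-1}&\sinh s-\Lambda\sinh(qs)\end{bmatrix}.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
\emph{The constraint in terms of $X$.} For $\sigma>0$, put $s=\sigma L(\zeta_1+\zeta_2)/2$. Then $R=W^{-1}XW^{-1}$ has the entries $r_{11}=ae^{-(1+q)s}$, $r_{22}=be^{-(1-q)s}$ and $r_{12}=re^{-s}$. Let
\[
\Delta:=e^s\det(I+R)=e^s+ce^{-s}+ae^{-qs}+be^{qs}.
\]
Whenever $\Delta\ne0$, and in particular for all positive amplifiers, $D=2(I+R)^{-1}-I$ equals
\begin{equation}\label{DX}
D=\frac1\Delta\begin{bmatrix}e^s-ce^{-s}-ae^{-qs}+be^{qs}&-2r\\-2r&e^s-ce^{-s}+ae^{-qs}-be^{qs}\end{bmatrix}.
\end{equation}
Thus \eqref{constraint} is equivalent to $q(e^s-ce^{-s})+ae^{-qs}-be^{qs}+2\nu r=0$, that is,
\begin{equation}\label{key}
q(1-c)\cosh s+q(1+c)\sinh s+(a-b)\cosh(qs)-(a+b)\sinh(qs)+2\nu r=0 .
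\end{equation}

\emph{Upper bound.} Let $\xi$ be arbitrary and $0<\sigma\le\se(\xi)$. By \eqref{tetra}, $\ell:=\sqrt{(1-c)^2-(a-b)^2}$ is real, and \eqref{id} gives
\[
2|r|\le\ell+(1+c)\sqrt{\Lambda^2-1}.
\]
By the Cauchy--Schwarz inequality,
\[
|a-b|\cosh(qs)+|\nu|\ell\le(1-c)\sqrt{\cosh^2(qs)+\nu^2}.
\]
Inserting these two bounds and $a+b\le\Lambda(1+c)$ into \eqref{key}, we obtain
\begin{equation}\label{comb}
(1-c)H_1(s)+(1+c)H_2(s)\le0 .
\end{equation}
The weights $1\pm c$ are nonnegative and have sum $2$, so $H_1(s)$ and $H_2(s)$ are not both positive. Hence $s\le\max(s_1,s_2)$, which proves $\se(\xi)\le\sigma^*$.

\emph{Case (i).} Take $\sigma=\sigma^*$, so that $s=s_1$, and define $X$ by
\begin{equation}\label{X1}
a=-b=-\frac{\cosh(qs)}{q\cosh s},\qquad r=-\frac{\nu}{q\cosh s}.
\end{equation}
Since $H_1(s)=0$, we have $a^2+r^2=1$ and $c=-1$, and \eqref{key} holds. The eigenvalues of $X$ are $\pm1$. Therefore $R=W^{-1}XW^{-1}$ has norm less than $1$, and $D>0$. Substituting \eqref{X1} into \eqref{DX} gives \eqref{D1}. By Lemmas~\ref{diag} and~\ref{lmi}, this matrix arises from a positive pair $\xi^*\in\K(\sigma^*)$. Theorem~\ref{exact}(i) gives the stated estimate, and hence $\se(\xi^*)=\sigma^*$.

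Now let $s_1>s_2$, and let $\xi$ be any optimal pair. At $\sigma=\sigma^*$ we have $H_1(s)=0<H_2(s)$, so \eqref{comb} forces $c=-1$. Then \eqref{tetra} gives $b=-a$, and so $a^2+r^2=1$. Equation \eqref{key} becomes
\[
a\cosh(qs)+\nu r=-q\cosh s=-\sqrt{\cosh^2(qs)+\nu^2}.
\]
This is the equality case of the Cauchy--Schwarz inequality. It forces \eqref{X1}, and hence $\xi=\xi^*$.

\emph{Case (ii).} Here $s_2>0$, so the material is exceptional. Take $\sigma=\sigma^*$, so that $s=s_2$, and set
\[
a=b=\Lambda,\qquad r=-\varsigma\sqrt{\Lambda^2-1}.
\]
Then $c=1$ and $\Delta>0$, the left side of \eqref{key} is $2H_2(s)=0$, and \eqref{DX} gives \eqref{D2}. The bracketed matrix in \eqref{D2} has positive trace, and its determinant is $\cosh^2s-\Lambda^2\cosh^2(qs)$. Since $s>s_1$, we have $H_1(s)>0$, and \eqref{Lq} yields $\cosh s>q^{-1}\cosh(qs)\ge\Lambda\cosh(qs)$. Thus $D>0$, and Lemma~\ref{diag} provides a positive pair $\xi^*$.

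For this pair and $0<\sigma<\sigma^*$, the polynomial of $X(\sigma)$ is $P_\Lambda(e^{-(\sigma^*-\sigma)h/2}z)$, where $h=\tau_1/m$. It is stable by Lemma~\ref{nec}. Hence $\se(\xi^*)\ge\sigma^*$ by \eqref{stab}.

\emph{Comparison with $\sigma_{\max}$.} The pair $\xi=(\rho,\mu)/\zeta_1$ has $C_3=C_1/\zeta_1$, so $D=\diag(1,\zeta_2/\zeta_1)$. By \eqref{LMID} and Corollary~\ref{compare},
\[
\sigma^*\ge\sigma_0(\xi)=\frac2{L\zeta_2}\artanh\frac{\zeta_2}{\zeta_1}>\frac2{L\zeta_1}\ge\frac2{L\eta}=8\sigma_{\max}.\qedhere
\]
\end{proof}

Case (ii) does occur. For $\rho=\mu=\alpha=\beta=1$ and $\gamma=3/5$, we have $\zeta_1/\zeta_2=2$, $q=1/3$, $\nu=0$ and $\Lambda=3$. Then $\cosh^2(s_1/3)=3/2$ and $\cosh^2(s_2/3)=5/2$, so $s_2>s_1$. Since $s_1$ depends continuously on the material, this surplus is lost under small perturbations that make $\zeta_1/\zeta_2$ irrational.

\section{Finite-Time Stabilization by Switched Amplifiers}
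The non-diagonal matrix $C_3=G^TG$ would give $R=0$ and $E(\tau_1)=0$, which is classical impedance matching. By Theorem~\ref{opt}, no constant amplifiers in \eqref{fb} can extinguish all solutions. This changes once the two amplifiers follow a \emph{schedule}, by which we mean a measurable function $\xi:(0,\infty)\to(0,\infty)^2$ that does not depend on the initial data.

\begin{thm}\label{switch}
For every material, the schedule
\begin{equation}\label{sched}
\xi(t)=\frac{(\rho,\mu)}{\zeta_1}\quad\text{for }0<t<\tau_1,\qquad \xi(t)=\frac{(\rho,\mu)}{\zeta_2}\quad\text{for }t\ge\tau_1
\end{equation}
gives $E(t)=0$ for all $t\ge\tau_1+\tau_2$ and all data in $\mathcal H$. If $T<\tau_1+\tau_2$, no schedule gives $E(T)=0$ for all data in $\mathcal H$.
\end{thm}
\begin{proof}
Under \eqref{sched}, $R(t)=\diag(0,q)$ for $t<\tau_1$ and $R(t)=\diag(-q,0)$ afterwards. By \eqref{de}, $g_1$ vanishes on $(0,\tau_1)$ and hence on $(0,\infty)$, while $g_2$ vanishes on $(\tau_1,\infty)$. The first claim follows from \eqref{en}.

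Suppose that some schedule gives $E(T)=0$ for all data, with $T=\tau_1+\tau_2-\varepsilon$. A solution at rest stays at rest, so we may assume $0<\varepsilon<\tau_2$. By \eqref{en}, every solution satisfies, almost everywhere,
\begin{equation}\label{van}
g_1(t)=0\quad\text{for }t>\tau_2-\varepsilon,\qquad g_2(t)=0\quad\text{for }t>\tau_1-\varepsilon .
\end{equation}
Let $g^1,g^2,g^3$ be the solutions with the histories $(1,0)$, $(0,1)$ and $(0,t)$. We discard a null set of times that contains $0$ and $-\varepsilon$ and is invariant under the shifts $\pm\tau_1,\pm\tau_2$, so that \eqref{de} and \eqref{van} hold for these three solutions at all remaining times.

Let $S$ be the measurable set of $t\in(0,\tau_1)$ such that the first row of $R$ vanishes at all the positive times among $t,t-\tau_2,t-2\tau_2,\dots$ At each of these times, $R=\diag(0,r_{22})$ with $r_{22}\ne0$, because $R$ is symmetric and nonzero. Therefore
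\begin{equation}\label{chain}
\big(g_2^1,g_2^2,g_2^3\big)(t)=\Pi(t)\,(0,\,1,\,\underline t),\qquad \Pi(t)\ne0,\qquad t\in S,
\end{equation}
where $\Pi(t)$ is the product of the numbers $-r_{22}$ at these times, and $\underline t\in(-\tau_2,0)$ is congruent to $t$ modulo $\tau_2$. Also, directly from \eqref{de},
\begin{equation}\label{first}
\big(g_1^1,g_1^2,g_1^3\big)(t)=-\big(r_{11}(t),\,r_{12}(t),\,(t-\tau_2)r_{12}(t)\big),\qquad0<t<\tau_2 .
\end{equation}
Comparing \eqref{first} and \eqref{chain} with \eqref{van}, we find
\begin{equation}\label{incl}
J:=(\tau_2-\varepsilon,\tau_2)\subset S\subset(0,\tau_1-\varepsilon).
\end{equation}

We claim that the rotation $\Phi(t)=t+\tau_2\pmod{\tau_1}$ maps $S$ into $S$. Let $t\in S$ and $t'=\Phi(t)$. If $t+\tau_2<\tau_1$, then $t'=t+\tau_2$, and \eqref{van} and \eqref{chain} give
\[
0=g_1^1(t')=-r_{11}(t'),\qquad 0=g_1^2(t')=-r_{12}(t')\Pi(t).
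\]
So $t'\in S$. If $t+\tau_2>\tau_1$, then $t'=t+\tau_2-\tau_1\in(0,\tau_2)$, and all three solutions vanish at time $t+\tau_2$. Hence the three vectors $\hat g^k(t+\tau_2)=(g_1^k(t'),g_2^k(t))^T$, namely
\[
\begin{bmatrix}-r_{11}(t')\\0\end{bmatrix},\qquad
\begin{bmatrix}-r_{12}(t')\\ \Pi(t)\end{bmatrix},\qquad
\begin{bmatrix}-(t'-\tau_2)r_{12}(t')\\ \underline t\,\Pi(t)\end{bmatrix},
\]
lie in the kernel of the nonzero matrix $R(t+\tau_2)$. Any two of them are thus linearly dependent. The first two give $r_{11}(t')=0$, and the last two give $r_{12}(t')(t'-\tau_2-\underline t)=0$. If $r_{12}(t')=0$, then $t'\in S$. If $t'=\underline t+\tau_2$, then $t'$ is one of the times $t,t-\tau_2,\dots$, and again $t'\in S$. This proves the claim.

The rotation $\Phi$ is a measure-preserving bijection that maps $(\tau_1-\varepsilon,\tau_1)$ onto $J$. By \eqref{incl}, $\Phi(S)$ and $J$ are disjoint subsets of $S$. Their measures give $|S|+\varepsilon\le|S|$, a contradiction.
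\end{proof}

\section{Numerical Illustration}
We evaluate the formulas above for the benchmark of \cite[Table I]{OAE}, given in SI units by
\[
L=1,\quad\rho=6000,\quad\mu=10^{-6},\quad\alpha=10^9,\quad\gamma=10^{-3},\quad\beta=10^{12}.
\]
No discretization is involved, and the rounded values below are not used in any proof. Here $\zeta_1\approx2.4507\times10^{-3}$, $\zeta_2\approx10^{-9}$ and $\sigma_{\max}\approx102$. The number
\[
\frac{\zeta_1}{\zeta_2}+\frac{\zeta_2}{\zeta_1}=\frac{\rho+\alpha\mu/\beta}{\sqrt{\rho\mu\alpha_1/\beta}}
\]
is irrational, because $\rho\mu\alpha_1/\beta=2\cdot3^4\cdot37\cdot10^{-9}$. The material is therefore not exceptional, and $\se=\sigma_0$.

Table~\ref{t1} compares $-\se/2$ with the largest real parts of the eigenvalues of the finite-difference model in \cite[Table II]{OAE}. The factor $1/2$ appears because the energy is quadratic.

\begin{table}[h]
\centering
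\caption{Exact and discretized rates for $\xi_2=10^{-3}$}\label{t1}
\begin{tabular}{c|cccccc}
\hline
$\xi_1$&$10^5$&$10^{5.5}$&$10^6$&$10^{6.5}$&$10^7$&$10^{7.5}$\\ \hline
$-\se/2$ from Theorem~\ref{exact}&$-16.7$&$-53.0$&$-177.0$&$-420.6$&$-102.0$&$-31.7$\\
Reported in \cite{OAE}&$-17$&$-53$&$-177$&$-421$&$-101.9$&$-32$\\ \hline
\end{tabular}
\end{table}

Theorem~\ref{opt} gives $s_1\approx16.79$ and
\[
\sigma^*\approx1.37\times10^4\approx134\,\sigma_{\max},\qquad\xi_1^*\approx2.448\times10^6,\qquad\xi_2^*\approx1.33\times10^{-2}.
\]
The optimum is very sensitive to $\xi_1$, and the rounded amplifiers do not attain it. For design purposes it is better to prescribe $\sigma$ and use \eqref{boxes}. Table~\ref{t2} lists two rectangles contained in $\K(\sigma)$. By Theorem~\ref{exact}(i), the stated rates persist even if the amplifiers drift within these rectangles. The schedule \eqref{sched} brings this beam to rest in about $4.9$ ms.

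\begin{table}[h]
\centering
\caption{Safe intervals for prescribed energy decay rates}\label{t2}
\begin{tabular}{c|c|c|c}
\hline
$\sigma$&$\sigma/\sigma_{\max}$&$\xi_1$&$\xi_2$\\ \hline
$1000$&$9.8$&$[2.06\times10^6,\ 2.90\times10^6]$&$[10^{-3},\ 10^9]$\\
$2000$&$19.6$&$[2.42\times10^6,\ 2.48\times10^6]$&$[2\times10^{-3},\ 5\times10^8]$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions \& Future Work}
For the constant-coefficient system \eqref{model} with the feedback \eqref{fb}, we have characterized the decay rate of every pair of constant amplifiers and found its global maximum \eqref{star}, for every material. We have also shown that $\tau_1+\tau_2$ is the least time in which scheduled amplifiers can extinguish all solutions.

Two questions are left open. The first is the optimal design for multi-layer beams, where more than two waves interact and the single constraint \eqref{constraint} is replaced by several. The second is whether the order-reduced finite differences used in \cite{OAE} retain rates close to $\sigma^*$ uniformly in the mesh size.

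\begin{thebibliography}{99}
\bibitem{MO} K. A. Morris and A. \"O. \"Ozer, ``Modeling and stabilizability of voltage-actuated piezoelectric beams with magnetic effects,'' \emph{SIAM J. Control Optim.}, vol. 52, pp. 2371--2398, 2014.
\bibitem{MCSS} A. \"O. \"Ozer, ``Further stabilization and exact observability results for voltage-actuated piezoelectric beams with magnetic effects,'' \emph{Math. Control Signals Systems}, vol. 27, pp. 219--244, 2015.
\bibitem{Ramos} A. J. A. Ramos, M. M. Freitas, D. S. Almeida, S. S. Jesus, and T. R. S. Moura, ``Equivalence between exponential stabilization and boundary observability for piezoelectric beams with magnetic effect,'' \emph{Z. Angew. Math. Phys.}, vol. 70, Paper No. 60, 2019.
\bibitem{OAE} A. \"O. \"Ozer, A. K. Ayd\i n, and R. Emran, ``Exponential stability and design of sensor feedback amplifiers for fast stabilization of magnetizable piezoelectric beam equations,'' \emph{IEEE Trans. Automat. Control}, vol. 70, pp. 1374--1379, 2025; arXiv:2306.10705.
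\bibitem{Majda} A. Majda, ``Disappearing solutions for the dissipative wave equation,'' \emph{Indiana Univ. Math. J.}, vol. 24, pp. 1119--1133, 1975.
\bibitem{CZ} S. Cox and E. Zuazua, ``The rate at which energy decays in a string damped at one end,'' \emph{Indiana Univ. Math. J.}, vol. 44, pp. 545--573, 1995.
\bibitem{CK} K. L. Cooke and D. W. Krumme, ``Differential-difference equations and nonlinear initial-boundary value problems for linear hyperbolic partial differential equations,'' \emph{J. Math. Anal. Appl.}, vol. 24, pp. 372--387, 1968.
\bibitem{CBA} J.-M. Coron, G. Bastin, and B. d'Andr\'ea-Novel, ``Dissipative boundary conditions for one-dimensional nonlinear hyperbolic systems,'' \emph{SIAM J. Control Optim.}, vol. 47, pp. 1460--1498, 2008.
\bibitem{BC} G. Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
\bibitem{AH} C. E. Avellar and J. K. Hale, ``On the zeros of exponential polynomials,'' \emph{J. Math. Anal. Appl.}, vol. 73, pp. 434--452, 1980.
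\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993, ch. 9.
\bibitem{Bohl} P. Bohl, ``Zur Theorie der trinomischen Gleichungen,'' \emph{Math. Ann.}, vol. 65, pp. 556--566, 1908.
\bibitem{Kur} S. A. Kuruklis, ``The asymptotic stability of $x_{n+1}-ax_n+bx_{n-k}=0$,'' \emph{J. Math. Anal. Appl.}, vol. 188, pp. 719--731, 1994.
\bibitem{CJ} J. \v Cerm\'ak and J. J\'ansk\'y, ``Explicit stability conditions for a linear trinomial delay difference equation,'' \emph{Appl. Math. Lett.}, vol. 43, pp. 56--60, 2015.
\end{thebibliography}
\end{document}
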